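\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}

\title[Stein factors on the spin cube]
{Stein factors on the spin cube: a delayed annealed transition
and isoperimetry at the uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
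\begin{abstract}
We study the optimal indicator Stein factor $K$ for the law of a whole
spin configuration. It is an inverse edge-isoperimetric constant, and it
equals $1$ for independent spins. For the annealed dilute Curie--Weiss
model with $\beta=1$, zero field and $p_NN\to\infty$, we show that
$K\to1$ throughout the crossover window $p_N\asymp N^{-3/4}$, although
the relaxation time diverges. The factor leaves this value only at
$p_N\sim(192N^3\log N)^{-1/4}$, with an explicit profile. We then prove
that the zero-field Ising model on any graph of maximum degree
$\Delta\ge3$ satisfies Harper's edge-isoperimetric inequality, with an
absolute constant, up to and including the uniqueness threshold
$(\Delta-1)\tanh|\beta|=1$. A dimension-free inequality also holds at
Dobrushin's threshold for bounded fields. In both cases $K$ is bounded.
Finally, $K$ is bounded for the nearest-neighbour ferromagnet on finite
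subsets of $\Z^d$, $d\ge16$, for all $\beta\le\beta_c$ and all fields.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega_N=\{-1,1\}^N$ and $M_N(\sigma)=\sum_i\sigma_i$. In the dilute
Curie--Weiss model, each ordered pair of sites independently receives the
coupling $\beta/(2p_NN)$ with probability $p_N$. The \emph{annealed} law
$\mu_N$ is proportional to the Boltzmann weight averaged over these
choices. At zero field it is the Curie--Weiss law $CW(\beta_N)$, where
\[
 CW(b)(\sigma)\propto\exp\Big\{\frac{b}{2N}M_N(\sigma)^2\Big\},
 \qquad
 \beta_N=N\log\frac{1-p_N+p_Ne^{\beta/(2p_NN)}}
                   {1-p_N+p_Ne^{-\beta/(2p_NN)}};
\]
see \cite{ADS26,Eic26}. For $\beta=1$ and $p_N^4N^3\to c^{-2}$,
Eichelsbacher \cite{Eic26} approximates $N^{-3/4}M_N$ by the double-well
density $p_c(x)=Z_c^{-1}\exp\{cx^2/48-x^4/12\}$. Writing $F_c$ for its
distribution function, he finds that the optimal bound on the indicator
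Stein solutions is
\[
 K_0(c)=\sup_x\frac{F_c(x)\{1-F_c(x)\}}{p_c(x)}=\frac{Z_c}{4}.
\]
What does this factor become if the target is the law of all $N$ spins
and every event is admitted as a test?

Let $\mu$ be a strictly positive probability on $\Omega_N$. Write $\E_i$
for conditional expectation given all spins except $\sigma_i$, and put
$m_i^\mu=\E_i\sigma_i$. The first-order Stein operator of $\mu$ acts on
families $v=(v_1,\dots,v_N)$ of functions, with $v_i$ not depending on
$\sigma_i$, by
\[
 \mathcal A_\mu v=\frac12\sum_{i=1}^N(m_i^\mu-\sigma_i)v_i.
\]
Its restriction to discrete gradients is the generator of the Glauber
dynamics in which each site is updated at rate one. We do not require $v$
to be a gradient. The \emph{optimal indicator Stein factor} is
\[
 K(\mu)=\max_{A\subset\Omega_N}\,
 \min\Big\{\max_i\|v_i\|_\infty:\ \mathcal A_\mu v=\1_A-\mu(A)\Big\}.
\]
With the total influence $I_\mu(f)=\sum_i\E_\mu|f-\E_if|$, duality gives
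\begin{equation}\label{eq:iso}
 K(\mu)=\max_{\emptyset\ne E\subsetneq\Omega_N}
 \frac{2\mu(E)\mu(E^c)}{I_\mu(\1_E)}.
\end{equation}
It also shows that $K(\mu)$ is the smallest constant such that every
probability $\nu$ satisfies
\begin{equation}\label{eq:TV}
 d_{\mathrm{TV}}(\nu,\mu)
 \le\frac{K(\mu)}2\sum_{i=1}^N\E_\nu|m_i^\nu-m_i^\mu|.
\end{equation}
One always has $K(\mu)\ge1$, with equality for product measures. The
standard upper bound is the relaxation time of the Glauber dynamics. In
the crossover window this is at least $\Var(M_N)/N\asymp\sqrt N$, which
suggests that $K$ should diverge. We show that it stays bounded, both
there and in several other critical models.

Our first result concerns the annealed law at $\beta=1$ and zero field.
If $p_NN\to\infty$ and
\begin{equation}\label{eq:window}
 \frac1{192\,p_N^4N^3}-\log N-\log\log N
 \longrightarrow w\in[-\infty,\infty],
\end{equation}
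then Theorem~\ref{thm:annealed} gives
\[
 K(\mu_N)\longrightarrow\max\big\{1,(3\pi^2e^w)^{1/4}\big\}.
\]
Thus the limit equals the value for independent spins for every fixed
crossover parameter $c$. The event $\{\sigma_1=1\}$ is asymptotically
optimal in \eqref{eq:iso} for $w\le-\log(3\pi^2)$, and the majority event
$\{M_N>0\}$ is asymptotically optimal for larger $w$.

Our second and main result needs no mean-field structure. Consider
\begin{equation}\label{eq:ising}
 \mu(\sigma)\propto
 \exp\Big\{\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big\},
\end{equation}
where $J$ is symmetric with zero diagonal. Suppose that $h=0$ and that
$|J_{ij}|$ equals $\beta$ on the edges of a graph of maximum degree
$\Delta\ge3$ and vanishes elsewhere. If $(\Delta-1)\tanh\beta\le1$, then
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:harper}
 \mu(E)\log\frac1{\mu(E)}\le C\,I_\mu(\1_E)
 \qquad\text{for every }E\subset\Omega_N,
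\end{equation}
with an absolute constant $C$. In particular $K(\mu)\le2C$. For the
uniform measure, \eqref{eq:harper} is Harper's inequality \cite{Har64}.
We also prove \eqref{eq:harper} whenever $\max_i\sum_j|J_{ij}|\le1$, with
$C$ depending only on a bound for $\|h\|_\infty$. Equality is allowed in
both conditions, and neither threshold can be raised.

Our third result, Theorem~\ref{thm:lattice}, reaches the critical point
of a lattice model. For the nearest-neighbour ferromagnet on a finite
subset of $\Z^d$, $d\ge16$, it gives $K(\mu)\le C(d)$ for all
$\beta\le\beta_c$, all fields and all boundary conditions.

The comparison of spin measures through the Glauber Stein equation is due
to Bresler and Nagaraj \cite{BN19} and to Reinert and Ross \cite{RR19}.
Strictly inside the uniqueness region, \eqref{eq:harper} follows on
bounded-degree graphs from the entropy factorisation of Chen, Liu and
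Vigoda \cite{CLV21}. Finer influence inequalities were proved by Koehler,
Lifshitz, Minzer and Mossel \cite{KLMM23} under a log-Sobolev inequality,
and by Chen, Chen and Zhang \cite{CCZ26} under the strict Dobrushin
condition. None of these results gives a dimension-free constant at the
threshold.

At criticality, functional inequalities with constants polynomial in $N$
are known at the uniqueness threshold \cite{CCYZ25,CCP25} and on $\Z^d$,
$d\ge5$ \cite{BD24}. At the uniqueness threshold the relaxation time is
at least of order $\sqrt N$ on suitable graphs \cite{CCYZ25}, so a bound
on $K$ through the Poincar\'e constant cannot be better than
$O(\sqrt N)$. We know of no earlier dimension-free bound in these
critical settings.

Our proofs of the second and third results reveal the spins gradually, as
in the localisation schemes of \cite{EKZ22,CE22}. Entropy or variance is
then lost at a rate governed by the squared $\ell^2$ norm of the vector
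$(\Cov(f,\sigma_j))_j$. The usual spectral estimate of this rate has a
nonintegrable singularity $1/t$ at time zero. We instead bound the
$\ell^1$ norm of the vector by the total influence, and interpolate with
a higher norm that remains controlled at criticality. The resulting
singularity is integrable.

Section~\ref{sec:duality} proves \eqref{eq:iso} and \eqref{eq:TV}.
Section~\ref{sec:annealed} treats the annealed model,
Section~\ref{sec:threshold} the uniqueness threshold, and
Section~\ref{sec:lattice} the lattice model.

\section{The optimal Stein factor}\label{sec:duality}

Let $\nabla_if$ be the value of $f$ at $\sigma_i=1$ minus its value at
$\sigma_i=-1$. Since $f-\E_if=\frac12(\sigma_i-m_i^\mu)\nabla_if$, we have
\begin{equation}\label{eq:I-forms}
\begin{split}
 I_\mu(f)&=\frac12\sum_i\E_\mu\big[\{1-(m_i^\mu)^2\}|\nabla_if|\big]
 =\sum_i\E_\mu\big|\Cov(f,\sigma_i\mid\sigma_j,\,j\ne i)\big|\\
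 &=\sum_{\{\sigma,\sigma'\}}
 \frac{2\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}
 |f(\sigma)-f(\sigma')|,
\end{split}
\end{equation}
where the last sum runs over the edges of the cube. The harmonic mean is
concave, so $\mu\mapsto I_\mu(f)$ is concave. The same property of the
Dirichlet form is used in \cite{EKZ22}. The next lemma is an instance of
the classical duality between flows and cuts.

\begin{lemma}[Duality]\label{lem:duality}
Formula \eqref{eq:iso} holds, and $K(\mu)$ is the smallest constant in
\eqref{eq:TV}. Moreover, $K(\mu)\ge1$, with equality if $\mu$ is a
product measure.
\end{lemma}

\begin{proof}
We have $\E_\mu[f\mathcal A_\mu v]
=-\frac14\sum_i\E_\mu[\{1-(m_i^\mu)^2\}v_i\nabla_if]$. Hence the compact
convex set $\{\mathcal A_\mu v:\max_i\|v_i\|_\infty\le K\}$ has support
function $\frac K2I_\mu$ in $L^2(\mu)$. It contains $\1_A-\mu(A)$ if and
only if
\begin{equation}\label{eq:dual}
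 \Cov_\mu(f,\1_A)\le\tfrac K2I_\mu(f)\qquad\text{for all }f.
\end{equation}
Both sides are integrals over $t$ of their values at $\1_{\{f>t\}}$, so it
suffices to test $f=\1_E$. Since
$\max_A\Cov_\mu(\1_E,\1_A)=\mu(E)\mu(E^c)$, we obtain \eqref{eq:iso}.

It equally suffices to test densities $f=d\nu/d\mu$. For these, the left
side of \eqref{eq:dual} is $\nu(A)-\mu(A)$, and the conditional covariance
in \eqref{eq:I-forms} is $(\E_if)(m_i^\nu-m_i^\mu)$. Therefore
\begin{equation}\label{eq:I-density}
 I_\mu(d\nu/d\mu)=\sum_i\E_\nu|m_i^\nu-m_i^\mu|,
\end{equation}
which proves the assertion about \eqref{eq:TV}.

For $E=\{\sigma_1=1\}$ we have
$I_\mu(\1_E)\le\frac12\Var\sigma_1=2\mu(E)\mu(E^c)$, so $K(\mu)\ge1$.
Finally, $I_\mu(\1_E)=2\sum_i\E_\mu(\1_E-\E_i\1_E)^2$ for every $E$. For
product measures the Efron--Stein inequality thus gives $K(\mu)\le1$.
\end{proof}

\section{The annealed model and the delayed transition}
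\label{sec:annealed}

\subsection{The one-dimensional input}

We need a version of \cite[Proposition~4.6]{Eic26} for more general
potentials, with an improvement away from the origin. The proof adapts
the concavity argument given there; see also \cite{EicMills26}.

\begin{lemma}[One-dimensional Stein factor]\label{lem:oneD}
Let $\rho\propto e^{-V}$ be a probability density with distribution
function $F$. Assume that $V\in C^2(\R)$ is even and that $V''$ is
nondecreasing on $[0,\infty)$. Let $x_*\ge0$ be the largest minimiser of
$V$. Then, for $0\le z\le x_*$,
\[
 k(x):=\frac{F(x)\{1-F(x)\}}{\rho(x)}\le\frac1{4\rho(z)}
 \qquad\text{whenever }|x|\ge z.
\]
\end{lemma}

\begin{proof}
The function $V'$ is convex on $[0,\infty)$ and vanishes at $0$. Hence
$\rho$ is nondecreasing on $[0,x_*]$ and decreases to zero afterwards. Put
$P=\rho-4\rho(z)F(1-F)$. Then $P\ge0$ on $[z,x_*]$, and $P'=\rho Q$ with
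$Q=-V'+4\rho(z)(2F-1)$. On $[x_*,\infty)$ the derivative
$Q'=-V''+8\rho(z)\rho$ is nonincreasing, and $Q(x_*)\ge0$. So $Q$ changes
sign at most once there, from positive to negative. It follows that
$P\ge\min\{P(x_*),P(\infty)\}=0$ on $[x_*,\infty)$. Symmetry covers
$x\le-z$.
\end{proof}

\subsection{The Curie--Weiss Stein factor}

For $b>0$ put
\[
 V(x)=\frac{Nx^2}{2b}-N\log\cosh x,
 \qquad L_N(b)=\int_0^\infty e^{-V(x)}\,dx.
\]

\begin{proposition}[Single spin against majority]\label{prop:CW}
For all $N$ and $b>0$, $K(CW(b))\le1+L_N(b)$. If $b=b_N\to1$, then
\[
 K(CW(b_N))=(1+o(1))\max\{1,L_N(b_N)\}.
\]
\end{proposition}

\begin{proof}
Write $\mu=CW(b)$ and $L=L_N(b)$. As in \cite{BB19}, we decompose $\mu$ by
the Hubbard--Stratonovich transformation. Let $X$ have density
$\rho=e^{-V}/(2L)$, and let $\pi_x$ be the product law with spin means
$\tanh x$. Then $\mu=\E\pi_X$. Lemma~\ref{lem:oneD} applies to $\rho$, and
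with $z=0$ it gives $2k\le L$.

Fix an event $E$ and put
\[
 I=I_\mu(\1_E),\qquad\iota(x)=I_{\pi_x}(\1_E),\qquad
 g(x)=\pi_x(E),\qquad\phi=2g(1-g).
\]
Concavity gives $\E\iota(X)\le I$, and Lemma~\ref{lem:duality} gives
$\phi\le\iota$. Since $g'(x)=\sum_i\Cov_{\pi_x}(\1_E,\sigma_i)$ and
$\pi_x$ is a product, \eqref{eq:I-forms} gives $|g'|\le\iota$. As
$0\le g\le1$,
\[
 \Var g(X)=\int g'(y)\Cov\big(\1_{\{X>y\}},g(X)\big)\,dy
 \le\int\iota(y)F(y)\{1-F(y)\}\,dy.
\]
The law of total variance now yields
\begin{equation}\label{eq:CW-split}
 2\mu(E)\mu(E^c)\le\E\big[\phi(X)+2k(X)\iota(X)\big]\le(1+L)I.
\end{equation}
This proves the first assertion.

For a lower bound take $E=\{M_N>0\}$ and let $b$ stay bounded. Then
$\mu(E)\to1/2$. The edge boundary of $E$ has
$N\binom{N-1}{\lfloor N/2\rfloor}\sim2^N\sqrt{N/(2\pi)}$ edges, and
$|M_N|\le2$ at their endpoints. The partition function is
$\sum_\sigma e^{bM_N^2/(2N)}=2^N\sqrt{N/(2\pi b)}\cdot2L$. Hence
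\eqref{eq:I-forms} gives $I\sim\sqrt b/(2L)$ and
\begin{equation}\label{eq:majority}
 K(\mu)\ge(1+o(1))L/\sqrt b.
\end{equation}
Together with $K\ge1$, this is the required lower bound.

For the matching upper bound, let $b\to1$ and pass to a subsequence along
which $L\to L_\infty\in[0,\infty]$. If $L_\infty\in\{0,\infty\}$, the bound
$1+L$ suffices. Otherwise fix $R>1/L_\infty$, so that $\rho(0)<R$
eventually. The functions $V/N$ grow quadratically at infinity, uniformly
in $N$. They converge locally uniformly to $x^2/2-\log\cosh x$, whose only
minimiser is $0$. Thus $x_*\to0$ and $X\to0$ in probability, and so
$\rho(x_*)\to\infty$. Choose $z\in(0,x_*)$ with $\rho(z)=R$. Then
$\P(|X|<z)\le2zR\to0$.

For large $N$ we therefore have $1/4\le F\le3/4$ on $[-z,z]$. For
$|x|\le z$ and all $y$, this implies
\[
 |F(y)-\1_{\{y>x\}}|\le4F(y)\{1-F(y)\}\le2L\rho(y).
\]
Let $E$ again be arbitrary. Since $|\phi'|\le2\iota$, we get for $|x|\le z$
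\[
 \phi(x)=\E\phi(X)+\int\phi'(y)\{F(y)-\1_{\{y>x\}}\}\,dy\le(1+4L)I.
\]
In \eqref{eq:CW-split} use this estimate and $2k\le L$ on $\{|X|<z\}$. On
the complement use $\phi\le\iota$ and $2k\le1/(2R)$, which comes from
Lemma~\ref{lem:oneD}. The result is
\[
 K(\mu)\le\max\Big\{1+\frac1{2R},L\Big\}+2zR(1+4L).
\]
Let $N\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{The dilution threshold}

\begin{theorem}[Transition of the annealed Stein factor]
\label{thm:annealed}
Let $\mu_N$ be the annealed law at $\beta=1$ and zero field. If
$p_NN\to\infty$ and \eqref{eq:window} holds, then
\[
 K(\mu_N)\longrightarrow\max\big\{1,(3\pi^2e^w)^{1/4}\big\}.
\]
\end{theorem}

\begin{proof}
Put $r_N=p_N^4N^3$ and $\theta_N=\sqrt N(\beta_N-1)$. By
\cite[Lemma~4.1]{Eic26}, $\beta_N\to1$ and
\begin{equation}\label{eq:theta}
 \theta_N=\frac{(1-p_N)(1-2p_N)+O((p_NN)^{-2})}{24\sqrt{r_N}}.
\end{equation}
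By Proposition~\ref{prop:CW}, it suffices to show that
$L_N(\beta_N)^4\to3\pi^2e^w$.

Let $w$ be finite. Then $\theta_N>0$ eventually, and \eqref{eq:theta} gives
\begin{equation}\label{eq:theta-window}
 3\theta_N^2=\log N+\log\log N+w+o(1).
\end{equation}
Substitute $x=N^{-1/4}y$. Uniformly for $0\le y\le\log N$ we have
$-V(x)=\theta_Ny^2/2-y^4/12+o(1)$. For $y>\log N$ and large $N$ we have
$-V(x)\le-y^2$, because $\log\cosh x\le x^2/2-c_0\min\{x^2,x^4\}$ for some
$c_0>0$. Laplace's method at $y=\sqrt{3\theta_N}$ gives
\[
 L_N(\beta_N)\sim N^{-1/4}\int_0^\infty e^{\theta_Ny^2/2-y^4/12}\,dy
 \sim N^{-1/4}\sqrt{\pi/\theta_N}\,e^{3\theta_N^2/4}.
\]
By \eqref{eq:theta-window}, the fourth power tends to $3\pi^2e^w$.

For finite $w'$, define $\theta_N'>0$ by
$3(\theta_N')^2=\log N+\log\log N+w'$. Formula \eqref{eq:theta} shows that
eventually $\theta_N\le\theta_N'$ if $w=-\infty$, and
$\theta_N\ge\theta_N'$ if $w=\infty$. Since $L_N(b)$ increases with $b$ and
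$w'$ is arbitrary, these cases follow from the same calculation.
\end{proof}

\begin{remark}
If $r_N\to c^{-2}$, the substitution above gives
$L_N(\beta_N)\sim N^{-1/4}Z_c/2$. Hence
$1\le K(\mu_N)\le1+\{2K_0(c)+o(1)\}N^{-1/4}$. The scalar factor of
\cite{Eic26} enters with the weight $N^{-1/4}$, and this accounts for the
delay of the transition.
\end{remark}

\section{Ising models at the uniqueness threshold}\label{sec:threshold}

Let $\mu$ be given by \eqref{eq:ising}. Call $i$ and $j$ neighbours if
$J_{ij}\ne0$, and put $\tau_{ij}=\tanh|J_{ij}|$. Throughout this section we
assume that, for every site $i$,
\begin{equation}\label{eq:H}
 \sum_{j\ne k}\tau_{ij}\le1\ \text{ for each neighbour $k$ of $i$},
 \qquad\sum_j\tau_{ij}\le\kappa,
 \qquad|h_i|+\sum_j|J_{ij}|\le B.
\end{equation}
Constants $C$ depend only on $\kappa$ and $B$ unless stated otherwise. Put
$\bar\tau=\tanh B<1$. Every conditional mean of a spin, given some of the
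other spins, lies in $[-\bar\tau,\bar\tau]$.

For $S\subset[N]$, the spins $\sigma_S$ on which we condition are called
\emph{pinned}. For distinct $k,j\notin S$ let
\[
 \Psi_{kj}(S)=\max_{\sigma_S}
 \frac{|\Cov(\sigma_k,\sigma_j\mid\sigma_S)|}{\Var(\sigma_k\mid\sigma_S)},
\]
and let $\Psi_{kj}(S)=0$ in all other cases. For $f\ge0$ we write
$\Ent_\pi f=\pi(f\log f)-\pi(f)\log\pi(f)$.

\subsection{Self-avoiding paths and a cubic response bound}

We use Weitz's tree representation \cite{Wei06}; see also
\cite[Section~2.3]{CCYZ25}. Fix $\sigma_S$ and a root $i\notin S$. The free
nodes of the tree are the self-avoiding paths from $i$ that avoid $S$. A
node is regarded as a copy of its endpoint. The children of a free node
are its non-backtracking one-step extensions. An extension that enters
$S$ is a leaf frozen to the pinned value. An extension that closes a cycle
is a leaf frozen to a value determined by the path and a fixed ordering
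of the sites. Put $\xi_u=\pm\infty$ at a leaf frozen to $\pm1$. At free
nodes put
\begin{equation}\label{eq:weitz}
 \xi_u=h_u+\sum_{u'\text{ child of }u}\varphi_{uu'}(\xi_{u'}),
 \qquad\varphi_{uu'}(x)=\artanh(\tanh J_{uu'}\tanh x),
\end{equation}
with fields and couplings inherited from the graph. Then
$\E(\sigma_i\mid\sigma_S)=\tanh\xi_{\mathrm{root}}$. This holds for
arbitrary couplings and fields. It is proved by induction, splitting the
root into one copy per edge and reversing the copies one at a time.

On an edge with parameter $\tau$,
\begin{equation}\label{eq:phi-prime}
 |\varphi'(x)|=\tau\,\frac{1-\tanh^2x}{1-\tau^2\tanh^2x}
 \le\tau\{1-(1-\tau^2)\tanh^2x\}.
\end{equation}
For a path $\gamma$, let $\tau_\gamma$ be the product of its edge
parameters. We also write $\gamma$ for its set of sites. The first two
conditions in \eqref{eq:H} give, by induction on the maximal length,
\begin{equation}\label{eq:antichain}
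 \sum_{\gamma\in\Gamma}\tau_\gamma\le\kappa
\end{equation}
whenever $\Gamma$ is a family of self-avoiding paths of positive length
from one site, none of which extends another.

The next lemma is a sitewise form of the mean-field bound
$m\lesssim h^{1/3}$. Its first step is the tree comparison of
\cite[Lemma~4.1]{BKMP05}. A related combination of a cavity bound and a
field tilt is used by Pei \cite{Pei26} to bound critical influence
matrices by $O(\sqrt N)$.

\begin{lemma}[Cubic response]\label{lem:cubic}
For each $a\in[0,\infty)^N$ there is $y\in[0,1]^N$ with
$\sum_iy_i^4\le C\sum_ia_i^{4/3}$ and the following property. If
$h',h''\in\R^N$ satisfy $|h_i'-h_i''|\le2a_i$ for all $i$, then for every
$S$, $\sigma_S$ and $i$,
\[
 |\E_{J,h'}(\sigma_i\mid\sigma_S)-\E_{J,h''}(\sigma_i\mid\sigma_S)|\le2y_i.
\]
\end{lemma}

\begin{proof}
Monotone iteration from zero produces numbers $\eta_{ik}\in[0,1)$, indexed
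by the ordered pairs of neighbours, such that
\begin{equation}\label{eq:BP}
 \artanh\eta_{ik}=a_i+\sum_{j\ne k}\artanh(\tau_{ij}\eta_{ji}).
\end{equation}
Define $y_i=\tanh\{a_i+\sum_j\artanh(\tau_{ij}\eta_{ji})\}$.

Let $\xi'$ and $\xi''$ solve \eqref{eq:weitz} for the two fields. Put
$\delta_u=\tanh(|\xi_u'-\xi_u''|/2)$ at free nodes and $\delta_u=0$ at
frozen leaves. Since $|\varphi'|$ is even and decreasing on $[0,\infty)$,
we have $|\varphi(x)-\varphi(x')|\le2|\varphi((x-x')/2)|$. The same holds
for $\tanh$. Hence
\[
 \artanh\delta_u\le a_u+\sum_{u'\text{ child of }u}
 \artanh(\tau_{uu'}\delta_{u'}).
\]
By induction from the leaves, $\delta_u\le\eta_{ik}$ if $u$ is a copy of
$i$ whose parent is a copy of $k$. At the root we get
$\delta_{\mathrm{root}}\le y_i$, which gives the asserted comparison.

It remains to bound $y$. Put $\psi(x)=\artanh(\bar\tau x)/\bar\tau$ and
$\Phi(x)=\int_0^x\psi$. On $[0,1]$ we have
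$\artanh(\tau_{ij}x)\le\tau_{ij}\psi(x)$. Convexity of $\Phi$ gives
\[
 x\psi(x')\le\Phi(x)+\{x'\psi(x')-\Phi(x')\},
\]
and both terms on the right are nonnegative. Apply this with $x=\eta_{ik}$
and $x'=\eta_{ji}$. Sum the first term over $j$ and the second over $k$,
using the first condition in \eqref{eq:H} each time. This yields
\[
 \sum_{i,k}\sum_{j\ne k}\tau_{ik}\tau_{ij}\eta_{ik}\psi(\eta_{ji})
 \le\sum_{i,k}\tau_{ik}\eta_{ik}\psi(\eta_{ik}).
\]
Now multiply \eqref{eq:BP} by $\tau_{ik}\eta_{ik}$ and sum. Since
$\artanh x-\psi(x)\ge(1-\bar\tau^2)x^3/3$, we obtain
\[
 \frac{1-\bar\tau^2}3\sum_{i,k}\tau_{ik}\eta_{ik}^4
 \le\sum_{i,k}\tau_{ik}a_i\eta_{ik}.
\]
H\"older's inequality gives
$\sum_{i,k}\tau_{ik}\eta_{ik}^4\le C\sum_ia_i^{4/3}$. Finally, $\tanh$ is
subadditive, so $y_i\le\min\{a_i,1\}+\sum_j\tau_{ij}\eta_{ji}$. Therefore
$y_i^4\le8a_i^{4/3}+8\kappa^3\sum_j\tau_{ij}\eta_{ji}^4$, and summing over
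$i$ completes the proof.
\end{proof}

\begin{lemma}[Three estimates under pinning]\label{lem:pinned}
\leavevmode
\begin{enumerate}
\item $\Psi_{kj}(S)\le\sum_{\gamma:k\to j}\tau_\gamma
\1_{\{\gamma\cap S=\emptyset\}}$, where the sum is over self-avoiding
paths.
\item There are $y_{kj}\in[0,\bar\tau]$, not depending on $S$, with
$\Psi_{kj}(S)\le y_{kj}$ and $\sum_jy_{kj}^4\le C$.
\item For every $\pi=\mu(\,\cdot\mid\sigma_S)$ and $f\ge0$,
\[
 \sum_{j\notin S}\Ent_\pi\big(\pi(f\mid\sigma_j)\big)
 \le C\Big(\sum_j|\Cov_\pi(f,\sigma_j)|\Big)^{2/3}(\Ent_\pi f)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Root the tree at $k$. The ratio defining $\Psi_{kj}$ equals
$|\partial\xi_{\mathrm{root}}/\partial h_j|$. By \eqref{eq:weitz}, this
derivative is a sum, over the paths from $k$ to $j$ that avoid $S$, of
products of values of $\varphi'$. Now use \eqref{eq:phi-prime}.

(2) The same ratio is half the absolute change of
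$\E(\sigma_j\mid\sigma_S,\sigma_k)$ when $\sigma_k$ is reversed. It is
therefore at most $\bar\tau$. Reversing $\sigma_k$ has the same effect as
changing each $h_i$ by $\pm2J_{ki}$. Apply Lemma~\ref{lem:cubic} with
$a_i=|J_{ki}|$, for which $\sum_ia_i^{4/3}\le B^{4/3}$.

(3) By homogeneity assume $\pi(f)=1$, and put $c_j=\Cov_\pi(f,\sigma_j)$.
For $a\in\R^N$, take $y$ from Lemma~\ref{lem:cubic} applied to $(|a_j|)_j$.
Integrating the conditional means along the fields $h+sa$, $0\le s\le1$,
gives
\[
 \log\pi\big(e^{\sum_ja_j(\sigma_j-\pi(\sigma_j))}\big)
 \le2\sum_j|a_j|y_j\le C\sum_j|a_j|^{4/3}.
\]
The variational formula for entropy then gives
$\sum_ja_jc_j\le\Ent_\pi f+C\sum_j|a_j|^{4/3}$. Taking $a_j=\epsilon c_j^3$
with a small constant $\epsilon$, we get $\sum_jc_j^4\le C\Ent_\pi f$.

The entropy of a density is at most its variance. Thus, for $j\notin S$,
\[
 \Ent_\pi\big(\pi(f\mid\sigma_j)\big)\le\frac{c_j^2}{\Var_\pi\sigma_j}
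 \le\frac{c_j^2}{1-\bar\tau^2}.
\]
The claim follows from
$\sum_jc_j^2\le(\sum_j|c_j|)^{2/3}(\sum_jc_j^4)^{1/3}$.
\end{proof}

\subsection{Covariances under random pinning}

Give the sites independent exponential clocks of rate one, independent of
the spins. Let $S_t$ be the set of sites whose clocks have rung by time
$t$. For a fixed function $f$ put
\[
 x_j(S)=\E_\mu|\Cov(f,\sigma_j\mid\sigma_S)|,
 \qquad\Xi(t)=\E\sum_jx_j(S_t).
\]
By \eqref{eq:I-forms}, $I_\mu(f)=\sum_jx_j([N]\setminus\{j\})$. We carry
this quantity from large times back to small times.

\begin{proposition}[Total covariance against total influence]
\label{prop:l1}
For each $\kappa'>\kappa$ there is $C=C(\kappa,\kappa',B)$ such that
\begin{equation}\label{eq:l1}
 \Xi(t)\le Ce^{-t}(1+t^{-\kappa'})\,I_\mu(f),\qquad t>0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a monotone quantity.} We start from the covariance
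decomposition that underlies trickle-down arguments \cite{AKV24}. Every
function of one spin is affine, so for $k\notin S$,
\begin{align*}
 \Cov(f,\sigma_j\mid\sigma_S)
 ={}&\E\big[\Cov(f,\sigma_j\mid\sigma_{S\cup\{k\}})\mid\sigma_S\big]\\
 &+\Cov(f,\sigma_k\mid\sigma_S)
 \frac{\Cov(\sigma_k,\sigma_j\mid\sigma_S)}{\Var(\sigma_k\mid\sigma_S)}.
\end{align*}
Thus $x_j(S)\le x_j(S\cup\{k\})+\Psi_{kj}(S)x_k(S)$ for $k\ne j$, whereas
$x_j(S\cup\{j\})=0$. The generator $\mathcal L$ of the process $(S_s)$
therefore satisfies
\[
 \mathcal Lx_j(S)\ge-x_j(S)-\sum_k\Psi_{kj}(S)x_k(S).
\]
Fix $t>0$. For $s\ge t$ define positive random weights by
\[
 W_t(k)=1,\qquad\partial_sW_s(k)=\sum_j\Psi_{kj}(S_s)W_s(j).
\]
They depend only on the clocks up to time $s$. The last two displays show
that $e^s\E\sum_kW_s(k)x_k(S_s)$ is nondecreasing in $s$.

Let $\E^U$ denote expectation when the clocks in $U\subset[N]$ never ring.
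Up to time $s$, this is the same as conditioning on $S_s\cap U=\emptyset$.
Since $x_k(S)=0$ for $k\in S$, we have shown that
\begin{equation}\label{eq:monotone}
 e^t\,\Xi(t)\le\sum_k\E^{\{k\}}\big[W_s(k)x_k(S_s)\big],\qquad s\ge t.
\end{equation}

\emph{Step 2: growth of the weights.} The matrices $\Psi(S_s)$ at
different times are dependent. We deal with this by estimating the
weights under all the laws $\E^U$ at once. Choose $\epsilon\in(0,1)$ with
$\kappa/(1-\epsilon)\le\kappa'$, and put
\begin{gather*}
 \ell(s)=\epsilon\min\{s,1\}+\bar\tau(s-1)_+,
 \qquad\zeta=\zeta(s)=e^{\ell(s)-s}<1,\\
 Q_s=\max_{U\subset[N],\ k\in U}e^{-(|U|-1)\ell(s)}\,\E^UW_s(k).
\end{gather*}
Then $Q_t=1$. For $T\subset[N]$ and $j\in U\cup T$,
\begin{equation}\label{eq:key}
 \E^U\big[\1_{\{S_s\cap T=\emptyset\}}W_s(j)\big]
 =e^{-s|T\setminus U|}\,\E^{U\cup T}W_s(j)
 \le\zeta^{|T\setminus U|}e^{(|U|-1)\ell(s)}Q_s.
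\end{equation}

Fix $k\in U$. In the equation for $\partial_sW_s(k)$, use
Lemma~\ref{lem:pinned}(2) for $j\in U$ and Lemma~\ref{lem:pinned}(1) for
$j\notin U$. By \eqref{eq:key},
\begin{equation}\label{eq:growth}
 \partial_s\E^UW_s(k)\le e^{(|U|-1)\ell(s)}Q_s
 \Big\{\sum_{j\in U\setminus\{k\}}y_{kj}
 +\sum_{j\notin U}\sum_{\gamma:k\to j}
 \tau_\gamma\zeta^{|\gamma\setminus U|}\Big\}.
\end{equation}
By H\"older's inequality, the first sum is at most
\[
 \min\big\{\bar\tau(|U|-1),\,C(|U|-1)^{3/4}\big\}
 \le(|U|-1)\ell'(s)+C_\epsilon\1_{\{s\le1\}}.
\]
For each $n\ge1$, consider the paths from $k$ that end outside $U$ and have
exactly $n$ sites outside $U$. None of them extends another. By
\eqref{eq:antichain}, the double sum in \eqref{eq:growth} is therefore at
most $\kappa\zeta/(1-\zeta)$. So the expression in braces is at most
$(|U|-1)\ell'(s)+r(s)$, where
\[
 r(s)=C_\epsilon\1_{\{s\le1\}}+\frac{\kappa}{e^{s-\ell(s)}-1}.
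\]

The function $Q$ is a maximum of finitely many locally Lipschitz
functions. Differentiating at a maximising pair $(U,k)$ gives
$Q_s'\le r(s)Q_s$ for almost every $s$. Now $r(s)\le C_\epsilon+\kappa'/s$
on $(0,1]$, and $r$ is integrable on $[1,\infty)$ because $\bar\tau<1$.
Hence
\[
 \sup_{s\ge t}Q_s\le\exp\int_t^\infty r(s)\,ds\le C(1+t^{-\kappa'}).
\]

\emph{Step 3: the limit $s\to\infty$.} For $k\notin S$,
\[
 x_k(S)\le x_k([N]\setminus\{k\})
 +\|f\|_\infty\sum_{i\ne k}\1_{\{i\notin S\}}.
\]
Insert this into \eqref{eq:monotone}, and apply \eqref{eq:key} with
$U=\{k\}$ and $T=\{i\}$. We obtain
\[
 e^t\,\Xi(t)\le Q_s\big\{I_\mu(f)+N^2\|f\|_\infty\zeta(s)\big\}.
\]
Since $\zeta(s)\to0$ as $s\to\infty$, this proves \eqref{eq:l1}.
\end{proof}

\subsection{Graphs of degree three}

We shall need \eqref{eq:l1} with $\kappa'<3/2$. At the uniqueness
threshold $\kappa=\Delta/(\Delta-1)$, so degree three is exactly
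borderline. We gain the missing amount by using that a pinned spin also
weakens the paths that pass next to it.

\begin{proposition}[Improved exponent in degree three]\label{prop:three}
Suppose that $h=0$, all degrees belong to $\{0,1,3\}$, and $|J_{ij}|=\beta$
on every edge, where $4/9\le\tanh\beta\le1/2$. Then \eqref{eq:l1} holds
with absolute constants $C$ and $\kappa'<3/2$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:H} holds with $\kappa=3/2$ and $B=2$. We change only
the estimate \eqref{eq:growth} for $s\le1$, and we choose $\epsilon$ at the
end.

Let $\gamma=(v_0,\dots,v_m)$ be a path from $k$ to $j$ that avoids $S$. Let
$\xi_l$ be the value of \eqref{eq:weitz} at the node $(v_0,\dots,v_l)$. In
the proof of Lemma~\ref{lem:pinned}(1), this path contributes a term of
modulus $\prod_{l=1}^m|\varphi'(\xi_l)|$. Each interior site $v_l$ has a
third neighbour $u_l$. Call $l$ \emph{marked} if $u_l\in S$ or if $u_l$
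precedes $v_l$ on $\gamma$. The corresponding child is then frozen, so
$\xi_l=\varphi(\xi_{l+1})\pm\beta$. Since $|\varphi(x)|\le|x|/2$, it follows
that
\[
 \max\{|\xi_l|,|\xi_{l+1}|\}\ge2\beta/3>1/4.
\]
Define $q\in(0,1)$ by $q^2=1-\frac34\tanh^2(1/4)$. By \eqref{eq:phi-prime},
one of $|\varphi'(\xi_l)|$ and $|\varphi'(\xi_{l+1})|$ is at most
$q^2\tanh\beta$. Each factor serves at most two marked indices. The
contribution of $\gamma$ is thus at most $\tau_\gamma$ times one factor $q$
for each marked index.

Fix $k\in U$, and let $U^+$ consist of $U$ and its neighbours. For
$j\in U^+$ use $\Psi_{kj}(S)\le y_{kj}\1_{\{j\notin S\}}$. By
\eqref{eq:key}, these $j$ contribute at most
$C(4|U|)^{3/4}\le\epsilon(|U|-1)+C_\epsilon$ to the braces in
\eqref{eq:growth}.

Now let $\gamma$ end at $j\notin U^+$, and put $n=|\gamma\setminus U^+|$.
Let $g$ be the number of interior sites $v_l$ for which $u_l$ precedes
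$v_l$ on $\gamma$, and put
\[
 D=\{u_l:\ 0<l<m,\ v_l\notin U^+\}\setminus\gamma.
\]
The set $D$ is disjoint from $U\cup\gamma$. Consider the $n-1$ interior
sites outside $U^+$. At most $3|D|$ of them have their third neighbour in
$D$. Each of the others is an endpoint of a chord of $\gamma$. Exactly $g$
chords have an interior site as their later endpoint, and at most two
chords end at $j$. Therefore $n-1\le3|D|+2g+2$, so that $|D|+g\ge n/3-1$.

The contribution of $\gamma$ to $\Psi_{kj}(S)$ is at most
\[
 \tau_\gamma\1_{\{\gamma\cap S=\emptyset\}}\,q^g
 \prod_{u\in D}\big\{q+(1-q)\1_{\{u\notin S\}}\big\}.
\]
Expand the product and apply \eqref{eq:key} to each term. With
$\omega=q+(1-q)\zeta\in[q,1)$, the contribution of $\gamma$ to the braces
in \eqref{eq:growth} is at most
\[
 \tau_\gamma\zeta^nq^g\omega^{|D|}
 \le\tau_\gamma\,\omega^{-1}(\zeta\omega^{1/3})^n.
\]
For fixed $n$, \eqref{eq:antichain} applies as before. Since
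$\zeta=e^{-(1-\epsilon)s}$ for $s\le1$, the sum over all these paths is at
most
\[
 \frac3{2\omega}\,\frac{\zeta\omega^{1/3}}{1-\zeta\omega^{1/3}}
 \le\frac{\kappa'}s+C_\epsilon,
 \qquad\kappa'=\frac9{2(1-\epsilon)(4-q)}.
\]
As $q<1$, a small absolute $\epsilon$ gives $\kappa'<3/2$. We may thus take
$r(s)=C+\kappa'/s$ on $(0,1]$. The rest of the proof of
Proposition~\ref{prop:l1} is unchanged.
\end{proof}

\subsection{The dimension-free theorem}

\begin{theorem}[Harper's inequality at the threshold]\label{thm:main}
Let $\mu$ be given by \eqref{eq:ising}, and assume one of the following.
\begin{enumerate}
\item Condition \eqref{eq:H} holds with $\kappa<3/2$. This includes the
case $\max_i\sum_j|J_{ij}|\le1$, with $\kappa=1$ and $B=1+\|h\|_\infty$.
\item $h=0$, all degrees are at most $\Delta$ for some $\Delta\ge3$, and
$|J_{ij}|=\beta$ on every edge, where $(\Delta-1)\tanh\beta\le1$.
\end{enumerate}
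Then
\begin{equation}\label{eq:main}
 \Ent_\mu f\le C\,I_\mu(f)\qquad\text{for all }f\ge0,
\end{equation}
where $C=C(\kappa,B)$ in case (1) and $C$ is absolute in case (2). In
particular, \eqref{eq:harper} holds, $K(\mu)\le2C$, and every probability
$\nu$ satisfies
\[
 \max\big\{d_{\mathrm{TV}}(\nu,\mu),\,D_{\mathrm{KL}}(\nu\,\|\,\mu)\big\}
 \le C\sum_i\E_\nu|m_i^\nu-m_i^\mu|.
\]
\end{theorem}

\begin{proof}
Suppose first that \eqref{eq:l1} holds with some $\kappa'<3/2$. Put
$\pi_t=\mu(\,\cdot\mid\sigma_{S_t})$ and $H(t)=\E\Ent_{\pi_t}f$. The
function $H$ decreases from $\Ent_\mu f$ to $0$. The chain rule for
entropy, Lemma~\ref{lem:pinned}(3) and H\"older's inequality give
\[
 -H'(t)=\E\sum_{j\notin S_t}\Ent_{\pi_t}\big(\pi_t(f\mid\sigma_j)\big)
 \le C\,\Xi(t)^{2/3}H(0)^{1/3}.
\]
Integrating and using \eqref{eq:l1}, we find
\[
 H(0)\le C\,I_\mu(f)^{2/3}H(0)^{1/3}
 \int_0^\infty e^{-2t/3}(1+t^{-2\kappa'/3})\,dt.
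\]
The integral is finite because $\kappa'<3/2$. This proves \eqref{eq:main},
and Proposition~\ref{prop:l1} therefore settles case (1).

In case (2), $\Delta\beta\le\frac\Delta2\log\frac\Delta{\Delta-2}<2$. If
$\Delta\ge4$, or if $\Delta=3$ and $\tanh\beta\le4/9$, then case (1) applies
with $\kappa=4/3$ and $B=2$. Otherwise attach a new leaf, with coupling
$\beta$, to each site of degree two. Since $h=0$, the enlarged model
$\widetilde\mu$ has marginal $\mu$. It satisfies \eqref{eq:main} by
Proposition~\ref{prop:three}. For a function $f$ of the original spins,
$\Ent_{\widetilde\mu}f=\Ent_\mu f$. Jensen's inequality in the first
expression of \eqref{eq:I-forms} gives $I_{\widetilde\mu}(f)\le I_\mu(f)$.
Thus \eqref{eq:main} holds for $\mu$.

Taking $f=\1_E$ gives \eqref{eq:harper}. Since $\log(1/x)\ge1-x$, formula
\eqref{eq:iso} gives $K(\mu)\le2C$. The last assertion follows from
\eqref{eq:TV}, and from \eqref{eq:main} combined with
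\eqref{eq:I-density}.
\end{proof}

\begin{remark}
For fixed $b>1$, the quantity $L_N(b)$ grows exponentially in $N$, and so
does $K(CW(b))$ by \eqref{eq:majority}. Hence the bound $1$ in case (1)
cannot be replaced by a larger constant. Likewise, if
$(\Delta-1)\tanh\beta>1$, the ferromagnet on a random $\Delta$-regular
graph has an exponentially narrow bottleneck at zero magnetisation
\cite[Section~2]{DM10}. So the range in case (2) is also optimal.
\end{remark}

\section{The critical lattice model in high dimensions}\label{sec:lattice}

The critical point $\beta_c$ of $\Z^d$ lies beyond the uniqueness threshold
for degree $2d$. We therefore replace path counting by known estimates for
the two-point function.

\subsection{The classical correlation input}

Let $G_\beta(x)=\langle\sigma_0\sigma_x\rangle_\beta$ in the free
infinite-volume state at zero field, and let
$\chi(\beta)=\sum_xG_\beta(x)$. Both are nondecreasing in $\beta$. For
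$d\ge5$ we use the following facts.
\begin{enumerate}
\item[(a)] For the ferromagnet with coupling $\beta$ on a finite subset of
$\Z^d$, with arbitrary real fields,
$0\le\Cov(\sigma_i,\sigma_j)\le G_\beta(i-j)$. This combines the FKG and
Griffiths inequalities with the inequality of Ding, Song and Sun
\cite[Corollary~1.3]{DSS23}.
\item[(b)] The infrared bound \cite{FSS76}, see also
\cite[Section~4]{DC17}, gives $G_{\beta_c}(x)\le C(d)(1+|x|)^{2-d}$ and, by
Parseval's identity,
\[
 (2d\beta_c)^2\sum_xG_{\beta_c}(x)^2\le b_d:=
 \int_{[-\pi,\pi]^d}\Big(1-\frac1d\sum_{l=1}^d\cos k_l\Big)^{-2}
 \frac{dk}{(2\pi)^d}.
\]
\item[(c)] The Aizenman--Graham differential inequality \cite{AG83}, in the
form \cite[Proposition~2.3 with $q=0$]{KS25}, gives after integration
\[
 \limsup_{\beta\uparrow\beta_c}2d(\beta_c-\beta)\chi(\beta)
 \le1+2d\beta_c\sum_xG_{\beta_c}(x)^2.
\]
\end{enumerate}

\begin{lemma}[Susceptibility amplitude]\label{lem:amplitude}
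Let $d\ge16$ and $a_0=2.22$. Then $\chi(\beta_c-s)\le a_0/(2ds)+C(d)$ for
$0<s\le\beta_c$.
\end{lemma}

\begin{proof}
The mean-field bound $2d\beta_c\ge1$ shows that the right side in (c) is at
most $1+b_d$. It thus suffices to prove $b_d\le1.21$. We have
$b_d=\int_0^\infty t\,\vartheta(t/d)^d\,dt$, where
\[
 \vartheta(u)=\frac1\pi\int_0^\pi e^{-u(1-\cos k)}\,dk
 \le\min\Big\{e^{-u+u^2/4},\sqrt{\pi/(8u)}\Big\}.
\]
The first bound follows by comparing power series, and the second from
$1-\cos k\ge2k^2/\pi^2$. For $t\le d$ use the first, together with
$e^x\le1+x+x^2e^{t/4}/2$ at $x=t^2/(4d)$. For $t>d$ use the second. This
gives
\[
 b_d\le1+\frac3{2d}+\frac{22}{d^2}+\frac{d^2(\pi/8)^{d/2}}{d/2-2}.
\]
The right side decreases for $d\ge16$ and is less than $1.21$ at $d=16$.
\end{proof}

\subsection{The lattice theorem}

\begin{theorem}[Bounded Stein factor up to $\beta_c$]\label{thm:lattice}
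Let $d\ge16$ and $0\le\beta\le\beta_c$. Let $\mu$ be the nearest-neighbour
ferromagnet with coupling $\beta$ on a finite subset of $\Z^d$, with
arbitrary real fields. Then $K(\mu)\le C(d)$.
\end{theorem}

Boundary conditions are included, since they amount to fields.

\begin{proof}
Constants depend only on $d$. Fix $f=\1_E$ and put $I=I_\mu(f)$. We use
stochastic localisation, with covariances controlled by (a) as in
\cite{BD24,CE22}.

For each edge $e=\{i,j\}$ put $s_e=\sigma_i+\sigma_j$. Observe
$Y_e(t)=ts_e+B_e(t)$ for $0\le t\le\beta$, where $\sigma$ has law $\mu$ and
the $B_e$ are independent Brownian motions, independent of $\sigma$. The
conditional law of the spins given the observations up to time $t$ is
\[
 \pi_t(\sigma)\propto\mu(\sigma)
 \exp\sum_e\big\{Y_e(t)s_e-ts_e^2/2\big\}.
\]
This is the ferromagnet with coupling $\beta-t$ and random fields. In
particular, $\pi_\beta$ is a product measure. The filtering equation reads
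$d\pi_t(g)=\sum_e\Cov_{\pi_t}(g,s_e)\,d\widetilde B_e(t)$, with independent
Brownian motions $\widetilde B_e$.

Put $c_j(t)=\Cov_{\pi_t}(f,\sigma_j)$. By It\^o's formula, its drift is
\[
 -\sum_e\Cov_{\pi_t}(f,s_e)\Cov_{\pi_t}(s_e,\sigma_j).
\]
By (a), the drift of the vector $c(t)$ has $\ell^1$ norm at most
$4d\chi(\beta_c-t)\|c(t)\|_1$. At the final time, the product structure and
concavity give $\E\|c(\beta)\|_1\le\E I_{\pi_\beta}(f)\le I$. Therefore
\[
 \E\|c(t)\|_1\le I+4d\int_t^\beta\chi(\beta_c-s)\,\E\|c(s)\|_1\,ds.
\]
Gronwall's inequality and Lemma~\ref{lem:amplitude} yield
\begin{equation}\label{eq:lattice-l1}
 \E\|c(t)\|_1\le Ct^{-2a_0}I.
\end{equation}

Let $q>d/(d-2)$, so that $G_{\beta_c}\in\ell^q$ by (b). For any vector $u$,
Cauchy--Schwarz, (a) and Young's convolution inequality give
\[
 \Big(\sum_ju_jc_j(t)\Big)^2
 \le(\Var_{\pi_t}f)\,\|G_{\beta_c}\|_q\,\|u\|_{2q/(2q-1)}^2.
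\]
Thus $\|c(t)\|_{2q}^2\le C\Var_{\pi_t}f$. Put $\alpha=(q-1)/(2q-1)$, which
lies in $(0,1/2)$. Interpolation and $\Var_{\pi_t}f\le1$ give
\[
 \|c(t)\|_2^2\le\|c(t)\|_1^{2\alpha}\|c(t)\|_{2q}^{2-2\alpha}
 \le C\|c(t)\|_1^{2\alpha}(\Var_{\pi_t}f)^{1-2\alpha}.
\]
Since $\E\Var_{\pi_t}f\le\Var_\mu f$, H\"older's inequality and
\eqref{eq:lattice-l1} imply
\[
 \E\|c(t)\|_2^2\le Ct^{-4a_0\alpha}I^{2\alpha}(\Var_\mu f)^{1-2\alpha}.
\]
As $q\downarrow d/(d-2)$, the exponent $4a_0\alpha$ tends to
$8a_0/(d+2)\le17.76/18$. Fix $q$ with $4a_0\alpha<1$.

By Lemma~\ref{lem:duality} and concavity, $\E\Var_{\pi_\beta}f\le I/2$. The
It\^o isometry now gives
\begin{align*}
 \Var_\mu f
 &=\E\Var_{\pi_\beta}f+\int_0^\beta\E\sum_e\Cov_{\pi_t}(f,s_e)^2\,dt\\
 &\le\frac I2+4d\int_0^\beta\E\|c(t)\|_2^2\,dt
 \le\frac I2+CI^{2\alpha}(\Var_\mu f)^{1-2\alpha}.
\end{align*}
Hence $\Var_\mu f\le CI$, and \eqref{eq:iso} completes the proof.
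\end{proof}

\begin{remark}
The restriction $d\ge16$ comes from the exponent in
\eqref{eq:lattice-l1}, and we make no claim for lower dimensions. Our
results also leave open the quenched Erd\H{o}s--R\'enyi model at its
critical point, where fluctuating degrees can violate \eqref{eq:H}.
\end{remark}

\end{document}
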